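# An Information Theory of Data Order, Data–Compute Tradeoffs, and Repetition in Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Training language models for several epochs raises three questions: the best *data order*, the *tradeoff between data and compute*, and the *value of repetition*. We answer them in the concept-text framework of Nayak and Varshney, where a model learns by peeling. Peeling may return to a text any number of times, yet the compute budget pays for one reading. We charge for every reading. For any distribution of texts, cycling in a fixed order is then optimal among schedules that ignore content. With the best text distribution, learning $R$ concepts takes asymptotically $4R$ texts in one epoch and $(1+2/K+O(K^{-2}\log K))R$ texts in $K$ epochs. With $S$ readings sampled with replacement from $T$ texts, the exact frontier is $R/T+4R/S=1$. The converses hold at finite size and allow arbitrary correlations among concepts. Finally, we bound the value of repetition when concepts occur independently, and show that Zipf's law is essentially the only frequency profile that maximizes it.

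## 1 Introduction

The compute-optimal scaling rule for language models [4] assumes that each token is read once. As fresh text has become scarce, empirical studies have turned to repeated data. They find that the first few epochs are nearly as useful as fresh data, that later epochs are worth less, and that the arrangement of repeats matters [5, 6]. Yan et al. [7] explain the diminishing returns in linear regression.

A different line of theory describes learning through a bipartite graph of skills or concepts and texts [1, 2, 3]. In [1, 2], a text teaches a concept when that concept is the only unlearnt one in it, as in the peeling decoder for erasure codes. Nayak and Varshney [1] derive compute-optimal scaling by maximizing the number of concepts learnt subject to $RT\le C'$, for $R$ concepts and $T$ texts. This budget pays for one reading of each text. Peeling, however, draws its strength from returning to texts that were useless earlier. We therefore ask: *what does peeling cost when every reading is paid for?* The question joins two directions left open in [1], namely training epochs and optimized degree distributions.

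Optimizing over all text distributions gives the following thresholds for learning all concepts from $S$ readings, as $R\to\infty$.

| Schedule | Threshold |
|---|---|
| Unlimited free rereading (Luby [8]) | $T=R$ |
| One pass | $T=S=4R$ |
| Sampling with replacement | $R/T+4R/S=1$ |
| Best schedule with $S=KT$ | $T=\big(1+2/K+O(K^{-2}\log K)\big)R$ |

Unlimited peeling is well understood [8, 9, 10]. For limited iterations, the closest result is due to Sason and Wiechman [12], following a conjecture of Khandekar and McEliece [11]. They show that low-density parity-check and related ensembles, with a nonvanishing fraction of degree-two nodes, need at least order $1/\varepsilon$ parallel iterations at gap $\varepsilon$ to capacity. Their proof uses density evolution, and they suggest that other schedules behave similarly. Serial schedules can halve the number of iterations [13]. Decoders that discard unusable symbols have been studied with feedback [14] or with degrees that change over time [15], neither of which is available for independent, identically distributed texts.

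Our analysis concerns the independent-text ensembles of [1]. It gives sharp constants, covers all content-blind schedules, and needs no locally tree-like graph. It adapts three known ideas: McDiarmid's replacement of one coordinate at a time [16], Sellke's threshold construction for epidemics [17], and the combination of an area theorem [18] with the Cauchy–Schwarz inequality used in [12].

Our contributions are the following.

1. We prove that a fixed cyclic order is optimal for every text distribution (Proposition 1).
2. We prove finite-size converses and construct degree distributions that match them, giving the thresholds above (Propositions 2 and 3).
3. We determine the best compute-optimal performance over all text distributions to within $0.1\%$ (Proposition 4).
4. We bound the value of $K$ epochs from both sides and identify Zipf's law as the extremal case (Propositions 5 and 6).

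## 2 Graph-based framework

### 2.1 Texts and concepts

Let $\mathcal R$ be a set of $R$ concepts. The *type* of a text is its neighborhood $X\subseteq\mathcal R$ in the concept-text graph. Types are drawn independently from an arbitrary distribution $\mu$ on subsets of $\mathcal R$. In [1], $\mu$ includes each concept independently with probability $d_t/R$. A general $\mu$ can also describe topics, unequal frequencies, and chains of prerequisites.

### 2.2 Learning concepts from readings

Let $\mathcal R_+(s)$ be the set of concepts learnt by time $s$, with $\mathcal R_+(0)=\emptyset$, and let $R_+(s)$ be its size. When the model reads a text with exactly one unlearnt concept, it learns that concept. Any other reading has no effect. Rereading all texts indefinitely gives the peeling process of [1].

We measure time in readings. As in [1], model size is proportional to $R$ and texts have a fixed number of tokens. The compute constraint for a run of length $S$ is therefore $RS\le C'$.

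### 2.3 Defining a schedule

A *timetable* $\omega$ is a locally finite subset of $(0,\infty)$, listing the times at which a text is read. A *schedule* is a $\sigma$-finite measure $\pi$ on timetables, of total mass $T\in(0,\infty]$, such that $\int|\omega\cap(t,s]|\,\pi(d\omega)=s-t$ for $0\le t\le s$. The corpus is a Poisson process of pairs $(X,\omega)$ with intensity $\mu\otimes\pi$.

Thus $T$ is the mean number of texts, $S$ is the mean number of readings by time $S$, and timetables are independent of content. Almost surely no two texts are read at once. The *coverage* of a time window is the mean number of distinct texts read in it:

$$c(t,s)=\pi\{\omega:\omega\cap(t,s]\neq\emptyset\}\le\min(s-t,\,T).\tag{1}$$

The definition includes reshuffling in each epoch, replaying shards, and reading some texts more often than others. Three schedules have coverage of the form $c(t,s)=\int_0^{s-t}\kappa(x)\,dx$.

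- **Fixed order.** A text at a uniform position $y\in(0,T]$ is read at times $y,y+T,y+2T,\dots$. Here $\kappa=\mathbf 1_{[0,T)}$.
- **One pass.** Every text is fresh. Here $T=\infty$ and $\kappa=1$. Up to time $S$, this is the same as one fixed-order epoch with $T=S$.
- **With replacement.** Each text is read at the times of its own Poisson process of rate $1/T$. Here $\kappa(x)=e^{-x/T}$.

Let $a$ be nondecreasing, right-continuous, and zero at negative times. For these three schedules, Fubini's theorem gives

$$\int_{[0,s]}c(t,s)\,da(t)=\int_0^s\kappa(s-t)\,a(t)\,dt.\tag{2}$$

Extra texts and readings never hurt, and Poisson counts concentrate. The limiting thresholds of these three schedules are therefore the same with fixed numbers of texts and readings. All logarithms are natural.

## 3 Answering all three questions

### 3.1 Optimal data order

A text becomes useful once its other concepts are learnt. After that, all that matters is how soon it is read again. This suggests comparing schedules by coverage.

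**Proposition 1 (Optimal order).** *Fix any $\mu$. If two schedules have coverages $c\ge c'$, their runs can be coupled so that $\mathcal R_+(s)\supseteq\mathcal R'_+(s)$ for all $s$. In particular, fixed order dominates every schedule with the same $T$, and one pass dominates every schedule.*

*Proof.* Let $\alpha_X$ be the first time at which at most one concept of $X$ is unlearnt. Let $\nu_X(t)$ be the first time after $t$ at which a text of type $X$ is read. The run is generated by the rule

$$\text{add all of }X\text{ to the learnt set at time }\nu_X(\alpha_X).$$

This rule makes sense for any functions with $\nu_X(t)>t$. The functions $\nu_X$ are independent, and $\Pr\{\nu_X(t)>s\}=e^{-\mu(X)c(t,s)}$.

Fix $X$ and condition on the functions of all other types. They determine $\alpha_X$, since type $X$ has no effect until after that time. The run then depends on $\nu_X$ only through the single value $\nu_X(\alpha_X)$. Its law is therefore unchanged if we replace $\nu_X$ by

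$$\tilde\nu_X(t)=\inf\{s\ge t:\ \mu(X)\,c(t,s)\ge\xi_X\},\tag{3}$$

where $\xi_X$ is an independent standard exponential variable. Make this replacement for each type in turn, using the same $\xi_X$ for both schedules.

Each $\tilde\nu_X$ is nondecreasing, and $\tilde\nu_X\le\tilde\nu'_X$. Consider the types in the order in which the primed run adds them. If every type preceding $X$ is added at least as early in the unprimed run, then $\alpha_X\le\alpha'_X$. Hence $\tilde\nu_X(\alpha_X)\le\tilde\nu'_X(\alpha'_X)$, and induction gives the inclusion.

Finally, fixed order attains equality in (1), and one pass has $c(t,s)=s-t$. ∎

### 3.2 Limits for every text distribution

We now bound the number of concepts that any text distribution can teach. Define

$$h(\delta)=\begin{cases}(2-\sqrt{e\delta})^2,&0\le\delta\le1/e,\\ \log(1/\delta),&1/e\le\delta\le1.\end{cases}$$

Both pieces are convex and decreasing, and their values and slopes agree at $1/e$. So $h$ is convex and decreasing, with $h(0)=4$.

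**Proposition 2 (Data–compute converse).** *Let $\delta=1-\mathbb E[R_+(S)]/R$. For every $R$, every $\mu$, and every schedule,*

$$\frac{1-\delta}{T}+\frac{2(1-\sqrt\delta)^2}{S}\le\frac1R\qquad\text{and}\qquad S\ge R\,h(\delta).\tag{4}$$

*For sampling with replacement,*

$$\frac{1-\delta}{T}+\frac{4(1-\sqrt\delta)^2}{S}\le\frac1R.\tag{5}$$

*Proof.* We assign each type to the last of its concepts to be learnt, and then show that each concept must receive a certain mass of types. By Proposition 1 and monotonicity in $\delta$, it suffices to prove the first inequality of (4) for fixed order and the second for one pass. We read $1/\infty$ as $0$.

Let $\tau_r\in(0,\infty]$ be the time at which $r$ is learnt. Let $\mathcal R^r(s)$ be the run with all texts containing $r$ deleted. Before $\tau_r$ those texts have no effect, so the two runs agree. Put

$$a_r(s)=\mu\{X:\ X\setminus\mathcal R^r(s)=\{r\}\},$$

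with $a_r=0$ at negative times. This function is nondecreasing.

A type counted in $a_r(\tau_r\wedge S)$ contains $r$, and all its other concepts are learnt strictly before $r$. No type has this property for two different concepts. Therefore

$$\sum_r a_r(\tau_r\wedge S)\le1\quad\text{almost surely}.\tag{6}$$

Fix $r$ and condition on the texts that do not contain $r$, with their timetables. This fixes $a=a_r$. The remaining texts form an independent Poisson process, so $\tau_r>s$ has conditional probability $e^{-U(s)}$, where $U(s)$ is the integral in (2). Write $u=U(S)$ and $z=e^{-u}$. The conditional mean of $a(\tau_r\wedge S)$ is

$$J=\int_0^S a\,U'e^{-U}\,ds+a(S)\,z.$$

By (1), $a(S)\ge u/T$. By Cauchy–Schwarz,

$$I:=\int_0^S(U')^2e^{-U}ds\ \ge\ \frac1S\Big(\int_0^SU'e^{-U/2}ds\Big)^2=\frac{4(1-\sqrt z)^2}{S}.\tag{7}$$

(a) *With replacement.* Here $a=U'+U/T$ almost everywhere, so

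$$J\ge I+\frac1T\Big(\int_0^uve^{-v}dv+uz\Big)=I+\frac{1-z}{T}.$$

(b) *Fixed order.* Here $U'(s)=a(s)-a(s-T)$. Let $Q(s)=\int_{s-T}^sa(t)^2dt$. Then $2aU'=(U')^2+Q'$, and $Q\ge U^2/T$ by Cauchy–Schwarz. Integrating by parts and using $U'\ge0$,

$$\int_0^SQ'e^{-U}ds=Q(S)z+\int_0^SQU'e^{-U}ds\ge\frac1T\Big(u^2z+\int_0^uv^2e^{-v}dv\Big)=\frac{2(1-z-uz)}{T}.$$

Together with $a(S)z\ge uz/T$, this gives $J\ge I/2+(1-z)/T$.

(c) *One pass.* Here $U'=a$. We claim that $J\ge h(z)/S$, which is trivial if $u=0$.

Suppose $0<u\le1$. Since $1-e^{-U(s)}\le U(s)/u$, the variable $\tau_r\wedge S$ stochastically dominates the law with density $a/u$ on $[0,S]$. As $a$ is nondecreasing,

$$J\ge\frac1u\int_0^Sa^2\,ds\ge\frac uS=\frac{h(z)}S.$$

Suppose $u>1$. Choose $s_0$ with $U(s_0)=u-1$, and let $y=e^{-(u-1)/2}=\sqrt{ez}$. Apply (7) on $[0,s_0]$. On $[s_0,S]$, apply the preceding case conditionally on $\tau_r>s_0$, an event of probability $y^2$. This gives

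$$J\ge\frac{4(1-y)^2}{s_0}+\frac{y^2}{S-s_0}\ge\frac{(2-y)^2}{S}=\frac{h(z)}S.$$

In each case, $J$ is bounded below by a convex function of $z$. Average over the conditioning and over $r$. The average of $z$ is $\delta$, and the average of $J$ is at most $1/R$ by (6). Jensen's inequality gives (4) and (5). ∎

### 3.3 Optimal degree distributions

To attain these limits, we first solve a class of ensembles exactly. Call $\mu$ *separable* if there are weights $w_r>0$ and a nondecreasing set function $q$ such that

$$\mu\{X:\ X\setminus B=\{r\}\}=w_r\,q(B)\qquad\text{whenever }r\notin B.$$

Let $V_r$ be independent exponential variables with rates $w_r$. Set $B(v)=\{r:V_r\le v\}$ and $A(v)=q(B(v))$.

**Lemma 1 (Exact solution).** *For separable $\mu$ and any of the three schedules of Section 2.3, the run has the law of $(B(U(s)))_{s\ge0}$, where $U$ is the continuous nondecreasing solution of*

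$$U(s)=\int_0^s\kappa(s-t)\,A(U(t))\,dt.\tag{8}$$

*If a continuous function $\underline U\ge0$ satisfies (8) with "$\le$" on an interval $[0,s_1]$, then $\underline U\le U$ there.*

We call such a $\underline U$ a *subsolution*. The lemma is proved in Appendix A.

Given a generating function $\Omega(x)=\sum_{k\ge1}\Omega_kx^k$, form a text by drawing $k$ with probability $\Omega_k$ and then drawing $k$ uniform concepts with replacement. This ensemble is separable with $w_r=1$. For $|B|=j<R$, convexity gives

$$q(B)=\Omega\Big(\frac{j+1}R\Big)-\Omega\Big(\frac jR\Big)\ge\frac1R\,\Omega'\Big(\frac jR\Big).\tag{9}$$

We give $q(\mathcal R)$ the value taken at $j=R-1$.

Equality in (7) requires $e^{-U/2}$ to decrease linearly in time. This leads to a mixture of Luby's soliton distribution [8] and the Sibuya distribution of index $1/2$ [19]:

$$\Omega_{\rm sol}(x)=x+(1-x)\log(1-x),\qquad \Omega_{\rm Sib}(x)=1-\sqrt{1-x}.$$

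On the with-replacement frontier, their weights are $R/T$ and $4R/S$.

**Proposition 3 (Achievability).** *Let $T=\theta R$ and $S=\sigma R$. In each case below, there is a fixed $\Omega$ for which all $R$ concepts are learnt by time $S$ with probability tending to one as $R\to\infty$.*

*(a) Sampling with replacement when $1/\theta+4/\sigma<1$, or one pass when $\sigma>4$.*

*(b) Fixed order with $K=S/T>1$, when $\displaystyle\theta>1+\frac2{K-1}+\frac{2\log K}{(K-1)^2}$.*

*Proof.* Let $Z(v)=1-|B(v)|/R$. By the Glivenko–Cantelli theorem, $Z(v)\to e^{-v}$ uniformly, in probability. By (9), $RA(v)\ge\Omega'(1-Z(v))$ whenever $Z(v)>0$. Both distributions below satisfy $\Omega'(1-z)\ge\beta/\sqrt z$ for some $\beta>0$.

We first show that the last few concepts are learnt quickly. Fix $\eta>0$. By Markov's inequality, $\Pr\{Z(v)>e^{-v/2}\}\le e^{-v/2}$. So if the integer $v_0$ is large, then with probability at least $1-\eta$ every integer $v\ge v_0$ has either $Z(v)=0$ or $RA(v)\ge\beta e^{v/4}$.

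If $U(s)\ge v$ and $\lambda\le T$, then (8) gives $U(s+\lambda)\ge\lambda A(v)/2$. Unless everything is already learnt, $U$ therefore climbs from $v$ to $v+1$ within time $2R(v+1)e^{-v/4}/\beta$. For large $v_0$, these times sum to less than $\min(\eta R,T)$.

It remains to find $\sigma'<\sigma$ such that, for every fixed $v_0$, the function $U$ reaches $v_0$ by time $\sigma'R$ with probability tending to one.

(a) Treat one pass as $\theta=\infty$. Choose $\sigma'<\sigma$ with $\rho:=1/\theta+4/\sigma'<1$, put $S'=\sigma'R$, and take

$$\Omega=\frac1\rho\Big(\frac1\theta\,\Omega_{\rm sol}+\frac4{\sigma'}\,\Omega_{\rm Sib}\Big).$$

Then $\rho\,\Omega'(1-e^{-v})=v/\theta+2e^{v/2}/\sigma'$. Since $\rho<1$, with probability tending to one,

$$A(v)\ge\frac vT+\frac{2e^{v/2}}{S'}\qquad(0\le v\le v_0).$$

Let $\underline U(s)=-2\log(1-s/S')$, so that $\underline U'=2e^{\underline U/2}/S'$. While $\underline U\le v_0$,

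$$\underline U(s)=\int_0^se^{-(s-t)/T}\Big(\underline U'(t)+\frac{\underline U(t)}T\Big)dt\le\int_0^se^{-(s-t)/T}A(\underline U(t))\,dt.$$

This subsolution reaches $v_0$ before time $S'$, and hence so does $U$.

(b) Choose $0<n<K-1$ with $\rho:=1+2/n+2\log(1+n)/n^2<\theta$. Define $\Omega$ by $\Omega(0)=0$ and

$$\Omega'(1-z)=\frac{g(n\sqrt z)}\rho,\qquad g(x)=2\log\frac nx+\frac1x+\frac1{x(1+x)}.$$

As power series in $1-z$, the functions $-\log z$, $z^{-1/2}$, and $1-\sqrt z$ have nonnegative coefficients. So does $1/(1+n\sqrt z)$, which is a geometric series in $1-\sqrt z$. Direct integration gives $\int_0^1g(n\sqrt z)\,dz=\rho$. Thus $\Omega$ is a probability generating function. Since $\theta>\rho$, with probability tending to one we have $TA(v)\ge g(ne^{-v/2})$ on $[0,v_0]$.

For $x>0$,

$$\int_x^{x+1}g(y)\,dy-2\log\frac nx=2-2x\log\Big(1+\frac1x\Big)-\log\Big(1+\frac1{x+1}\Big)\ge0.\tag{10}$$

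The inequality follows from the trapezoid bound $2\log(1+1/x)\le 1/x+1/(x+1)$ and from $\log(1+y)\le y$.

Write $x=n+1-s/T$ and set $\underline U(s)=\max\{0,2\log(n/x)\}$. This vanishes for $s\le T$. For $s\ge T$, while $\underline U\le v_0$, the monotonicity of $g$ and (10) give

$$\int_{s-T}^sA(\underline U(t))\,dt\ge\int_x^{x+1}g(\min(y,n))\,dy\ge\int_x^{x+1}g(y)\,dy\ge\underline U(s).$$

This subsolution reaches $v_0$ before time $(n+1)T$, so we may take $\sigma'=(n+1)\theta<\sigma$. ∎

Let $\theta_K$ be the infimum of the ratios $T/R$ at which some text distributions and schedules achieve $\delta\to0$ with $S=KT$. Propositions 1–3 give $\theta_1=4$ and, for $K>1$,

$$1+\frac2K\ \le\ \theta_K\ \le\ 1+\min\Big\{\frac4K,\ \frac2{K-1}+\frac{2\log K}{(K-1)^2}\Big\}.\tag{11}$$

For sampling with replacement, the corresponding ratio is exactly $1+4/K$. To learn from $(1+\varepsilon)R$ texts as $\varepsilon\to0$, fixed order therefore needs $(2+o(1))/\varepsilon$ epochs, and sampling with replacement needs twice as many.

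Unbounded degrees are needed only for the last few concepts. Truncating and renormalizing $\Omega$ at a large fixed degree preserves the estimates on $[0,v_0]$, so bounded degrees suffice for any fixed $\delta>0$.

### 3.4 Compute-optimal scaling

We return to the objective of [1], the expected number of concepts learnt on a given budget. If rereading is free, optimizing the degree distribution yields $(1-o(1))\sqrt{C'}$ concepts [8]. Once readings are charged, almost nothing is gained over texts that contain a single concept.

**Proposition 4 (Compute-optimal performance).** *For every $R$, $\mu$, schedule, and $S$ with $RS\le C'$,*

$$\mathbb E[R_+(S)]\le\frac{2\sqrt{C'}}{2+\sqrt{4-e}}<0.6386\sqrt{C'}.$$

*One pass over single-concept texts achieves more than $0.6381\sqrt{C'}$ for large $C'$.*

*Proof.* Assume $\delta<1$. By (4), $R^2h(\delta)\le C'$, so

$$\mathbb E[R_+(S)]\le\sqrt{C'}\,\frac{1-\delta}{\sqrt{h(\delta)}}.$$

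The function $(1-e^{-u})/\sqrt u$ increases on $(0,1]$, so the ratio is largest at some $\delta\le1/e$. With $y=\sqrt{e\delta}$, it equals $(1-y^2/e)/(2-y)$. This is maximized at $y=2-\sqrt{4-e}$, where it takes the stated value.

Uniform single-concept texts give $\mathbb E[R_+(S)]=R(1-e^{-S/R})$. Take $RS=C'$ and $S/R\to5/4$. ∎

### 3.5 Value of repetition

A natural corpus does not come with a designed degree distribution. We therefore take the ensemble of [1] and allow arbitrary frequencies: concept $r$ occurs in a text independently with probability $p_r\in(0,1)$. This ensemble is separable, with

$$w_r=\frac{p_r}{1-p_r},\qquad q(B)=\prod_{r\notin B}(1-p_r).$$

Here $q(B)$ is the probability that a fresh text contains only learnt concepts, which is the test accuracy in the sense of [2]. We call $-\log q$ the *loss*. With $\ell_r=-\log(1-p_r)$, the drop in loss is

$$\Lambda(v)=\sum_r\ell_r\mathbf 1\{V_r\le v\},\qquad\text{so that}\qquad A(v)=A(0)e^{\Lambda(v)}.$$

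Fix a target drop $0<\Delta\le\sum_r\ell_r$, and let $u=\min\{v:\Lambda(v)\ge\Delta\}$. Let $T_K$ be the infimum of the corpus sizes $T$ at which $K$ fixed-order epochs reach the target, meaning $U(KT)\ge u$. Success is monotone in $T$, by Lemma 1 with time measured in epochs. Define $T_\infty$ in the same way with unlimited epochs.

We build all these thresholds from the same variables $V_r$. In analogy with [7], we call $E_K=T_1/T_K$ the *effective reuse rate*.

**Proposition 5 (Reuse law).** *For all frequencies and all integers $K\ge2$, almost surely,*

$$K\big(1-e^{-E_\infty/K}\big)\ \le\ E_K\ \le\ 1+(K-1)\big(1-e^{-\Delta/(K-1)}\big).\tag{12}$$

*Moreover, $E_\infty\le1+\Delta$, and*

$$T_1=\int_0^u\frac{dv}{A(v)},\qquad T_\infty=\sup_{v<u}\frac v{A(v)}.\tag{13}$$

*Proof.* Let $F(v)=\int_0^vdv'/A(v')$. For one pass, (8) gives $F(U(s))=s$, so $T_1=F(u)$. Let $M$ be the supremum in (13). If $T<M$, then $TA(v)<v$ for some $v<u$, and (8) prevents $U$ from reaching $v$.

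If $T>M$, let $\gamma>0$ solve the giant-component equation $\gamma=1-e^{-\gamma T/M}$. Let $H=F^{-1}$ on $[0,T_1]$, extended by zero to negative arguments. Almost everywhere on $[0,T_1]$ we have $H'=A(H)\ge H/M$. Hence $H(x-y)\le e^{-y/M}H(x)$ for $y\ge0$. For $s\le T_1/\gamma$, it follows that

$$\int_{\max(s-T,0)}^sA(H(\gamma t))\,dt=\frac{H(\gamma s)-H(\gamma s-\gamma T)}\gamma\ge H(\gamma s).$$

So $H(\gamma s)$ is a subsolution, and the target is reached by time $T_1/\gamma$. This proves $T_\infty=M$. The choice $\gamma=1-e^{-E_\infty/K}$ and $T=T_1/(K\gamma)$ satisfies the equation for $\gamma$, and gives the lower bound in (12).

For the upper bound, suppose the target is first reached at time $s^*\le KT$. With $a(s)=A(U(s))$ for $s\ge0$ and $a=0$ at negative times,

$$T_1=F(U(s^*))=\int_0^{s^*}\Big(1-\frac{a(s-T)}{a(s)}\Big)ds.\tag{14}$$

Fix $y\in[0,T)$ and consider the times $y+jT<s^*$, of which there are at most $K$. The first contributes $1$ to the integrand. Each later one contributes $1-e^{-\Delta_j}$, where $\Delta_j\ge0$ is the drop in loss since the previous one. These drops sum to at most $\Delta$. Concavity and integration over $y$ give the upper bound. For unlimited epochs, use $1-e^{-\Delta_j}\le\Delta_j$. ∎

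Identity (14) has a simple meaning. *A repeated text is worth $1-e^{-x}$ fresh texts, where $x$ is the drop in loss since it was last read.* The upper bound in (12) has the form of the empirical fit $1+r^*(1-e^{-(K-1)/r^*})$ of [5], with the constant and the number of repeats exchanged.

For example, take $d_t=6$ as in [1], with the target of learning $99\%$ of the concepts. For large $R$, (13) gives $T_\infty\approx4.5R$ and $T_1\approx14.7R$. Unlimited repetition is then worth about $3.2$ fresh epochs. Under Zipf's law it is worth far more.

**Proposition 6 (Zipf's law is extremal).** *Consider a sequence of ensembles and targets with $\Delta\to\infty$.*

*(a) Let $p_r=1/(r+b)$ for $1\le r\le R$, where $b\to\infty$ and $\log(R/b)-\Delta\to\infty$. Let $\gamma_0$ be Euler's constant. In probability, and uniformly in $K\ge1$,*

$$T_\infty\sim e^{-\gamma_0}R,\qquad E_\infty\sim\Delta,\qquad E_K\sim K\big(1-e^{-\Delta/K}\big).$$

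*(b) Conversely, suppose that all $p_r\le1/2$ and that $E_\infty/\Delta\to1$ in probability. Let $\operatorname{rank}(w)=|\{r:w_r\ge w\}|$. For every $\varepsilon>0$, the set*

$$\{y\ge0:\ |e^{-y}\operatorname{rank}(e^{-y})-1|\le\varepsilon\}$$

*has Lebesgue measure at least $(1-o(1))\Delta$.*

The proofs are in Appendices B and C. Part (a) shows that both sides of (12) are asymptotically attained at once. Part (b) shows that maximal reuse forces rank times frequency to be close to one, over a logarithmic range of frequencies of length about $\Delta$.

## 4 Conclusion

Charging peeling for every reading gives a tradeoff between data and compute with sharp constants. A single epoch costs a factor of four in data, even for the best text distribution. Many epochs reduce the overhead to about $2/K$, and no content-blind order does better than a fixed cycle. Among independently occurring concepts, Zipf frequencies gain the most from repetition.

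Some questions remain. For fixed $K>1$, (11) brackets $\theta_K$ without determining it, and we have not found the sharp constant for reshuffling. The converses assume that timetables ignore content, so they provide a baseline for measuring the gain from a curriculum. Finally, the peeling learner neither stores unusable texts nor overfits. Explaining the rise in loss under heavy repetition [6] would need a richer learner.

## Appendix A. Solving the separable ensemble

We prove Lemma 1 using the construction (3). Put $a(t)=q(\mathcal R_+(t))$ for $t\ge0$, with $a=0$ at negative times, and let $U(s)=\int_{[0,s]}c(t,s)\,da(t)$. This function is continuous and nondecreasing, and it equals the right side of (2).

Condition on the history up to a time $s_j$ at which a concept has just been learnt, or take $s_0=0$. For an unlearnt concept $r$ and $t\le s_j$, the types $X\ni r$ with $\alpha_X\le t$ have total mass $w_ra(t)$. These families are disjoint for different unlearnt $r$. The history reveals only that their variables satisfy $\xi_X>\mu(X)c(\alpha_X,s_j)$.

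By memorylessness, the next concept is therefore selected by a race of independent clocks with survival functions

$$\exp\{-w_r(U(s)-U(s_j))\},$$

where $U$ is continued with $a$ held constant.

Now construct the solution of (8) from one jump of $A$ to the next. At each jump, the residuals $V_r-U(s_j)$ of the unlearnt concepts are independent exponentials with rates $w_r$. They produce the same race. Induction over the jumps shows that the two processes have the same law.

For the comparison, note that $\underline U(0)=U(0)=0$, and suppose $\underline U\le U$ on $[0,s]$. The function $A$ is a nondecreasing right-continuous step function. So for $t$ slightly larger than $s$,

$$A(\underline U(t))\le A(U(s))\le A(U(t)).$$

Integrating against $\kappa\ge0$ extends the inequality $\underline U\le U$ beyond $s$. By continuity, it holds on all of $[0,s_1]$. ∎

## Appendix B. Calculation of $E_K$ under Zipf's law

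We prove Proposition 6(a). Here $w_r=1/(r+b-1)$, $\ell_r=\int_{r+b-1}^{r+b}dx/x$, and $A(0)=b/(R+b)$. Write

$$\bar\Lambda(v)=\mathbb E\Lambda(v)=\sum_r\ell_r(1-e^{-w_rv}),\qquad \operatorname{Ein}(x)=\int_0^x\frac{1-e^{-y}}y\,dy.$$

Comparing the sum with $\int_b^{R+b}(1-e^{-v/x})\,dx/x$ gives, uniformly in $v$,

$$\bar\Lambda(v)=\operatorname{Ein}(v/b)-\operatorname{Ein}(v/(R+b))+O(1/b).$$

Symmetrize with random signs, order the $V_r$, and apply Doob's $L^2$ inequality. This gives

$$\mathbb E\sup_v|\Lambda(v)-\bar\Lambda(v)|\le4\Big(\sum_r\ell_r^2\Big)^{1/2}\to0.$$

Since $be^\Delta=o(R)$, we have $\Lambda(v)=\operatorname{Ein}(v/b)+o_P(1)$ uniformly for $v\le be^\Delta$.

The difference $\operatorname{Ein}(x)-\log x$ decreases to $\gamma_0>0$. Hence $\log(u/b)=\Delta-\gamma_0+o_P(1)$, and (13) yields

$$T_\infty\sim R\sup_{x<u/b}xe^{-\operatorname{Ein}(x)}\sim e^{-\gamma_0}R,\qquad T_1\sim R\int_0^{u/b}e^{-\operatorname{Ein}(x)}dx\sim e^{-\gamma_0}R\Delta.$$

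So $E_\infty\sim\Delta$.

Let $\phi_K=K(1-e^{-\Delta/K})$, which increases with $K$. By (12) and concavity,

$$\min(1,E_\infty/\Delta)\,\phi_K\le E_K\le\min(K,\,1+\phi_K).$$

This also holds for $E_1=1$. For $K\le\sqrt\Delta$ we have $K\sim\phi_K$ uniformly, and for $K>\sqrt\Delta$ we have $\phi_K\to\infty$ uniformly. Thus $E_K\sim\phi_K$ uniformly in $K$. ∎

## Appendix C. Recovering Zipf's law from maximal reuse

We prove Proposition 6(b), again writing $\bar\Lambda=\mathbb E\Lambda$. Let $Y=\log u$, $y_0=5\log\Delta$, and

$$\psi(y)=y-\Lambda(e^y)-\log(A(0)T_\infty).$$

By (13), $\psi\le0$ on $(-\infty,Y)$ and $E_\infty=\int_{-\infty}^Ye^\psi dy$. The random estimates in Steps 1 and 2 hold with probability tending to one.

**Step 1: the range $y\le y_0$ is negligible.** Let $W=\sum_r\ell_rw_r$, $v_1=1/(\Delta W)$, and $v_2=4\Delta/W$. Since $\bar\Lambda(v)\le Wv$, Markov's inequality gives $\Lambda(v_1)\le1$. Hence $\psi(y)\le1+y-\log v_1$ for $y\le\log v_1$, and this range contributes at most $e$ to $E_\infty$.

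If $v_2\le1$, then $\bar\Lambda(v_2)\ge2\Delta$ because $w_r\le1$. As $\operatorname{Var}\Lambda\le\bar\Lambda$, Chebyshev's inequality gives $u\le v_2$. So in all cases $\min(u,1)\le v_2=4\Delta^2v_1$. The whole range $y\le\min(Y,y_0)$ therefore contributes $O(\log\Delta)$. In particular, $Y>y_0$.

**Step 2: removing the randomness.** Since $\ell_re^{-w_rv}\le1/v$, we have $\operatorname{Var}\Lambda(v)\le\bar\Lambda(v)/v$. Consider the interval

$$\{v\in[\Delta^5,\infty]:\ \bar\Lambda(v)\le\Delta+1\}.$$

It is nonempty, since otherwise Chebyshev's inequality would give $Y\le y_0$. Cover it by a grid of $O(\Delta^{3/2})$ points between which $\bar\Lambda$ increases by at most $\Delta^{-1/2}$. Chebyshev's inequality, a union bound, and monotonicity give $|\Lambda-\bar\Lambda|\le2\Delta^{-1/2}$ throughout the interval. It consequently contains $[e^{y_0},u]$.

Fix realizations for which these estimates hold and $E_\infty\sim\Delta$. For a suitable constant, $\bar\psi(y)=y-\bar\Lambda(e^y)+\text{const}$ satisfies

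$$\bar\psi\le0\text{ on }[y_0,Y],\qquad\int_{y_0}^Ye^{\bar\psi}dy\ge(1-o(1))\Delta,\qquad\bar\Lambda(e^Y)\le\Delta+1.$$

**Step 3: $\bar\psi$ is nearly zero on long intervals.** In this step, all integrals and sets are within $[y_0,Y]$. Let $k=1-\bar\psi'\ge0$. Then $\int k\le\Delta+1$, and $\int ke^{m\bar\psi}=\int e^{m\bar\psi}+O(1)$ for $m=1,2$. Therefore

$$\int e^{\bar\psi}(1-e^{\bar\psi})\le\int k(1-e^{\bar\psi})+O(1)=o(\Delta).$$

For fixed $\eta>0$, it follows that $\{\bar\psi>-\eta\}$ has measure at least $(1-o(1))\Delta$, and that $\{-2\eta\le\bar\psi\le-\eta\}$ has measure $o(\Delta)$.

Since $\bar\psi'\le1$, each climb from $-2\eta$ to $-\eta$ takes length at least $\eta$. So only $o(\Delta)$ components of $\{\bar\psi>-2\eta\}$ meet $\{\bar\psi>-\eta\}$. Trimming a fixed length $D$ from both ends of each removes measure $o(\Delta)$.

Now let $\eta\to0$ and $D\to\infty$ sufficiently slowly. We obtain a set $G\subseteq[y_0+D,Y-D]$ of measure at least $(1-o(1))\Delta$, such that $|\bar\psi|\le2\eta$ within distance $D$ of $G$.

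**Step 4: recovering the ranks.** Take any sequence of points $y\in G$, and put $z_r=w_re^y$. For each $x>0$, Step 3 gives $\bar\Lambda(xe^y)-\bar\Lambda(e^y)\to\log x$. These functions are concave in $x$, so their derivatives converge:

$$\sum_r\ell_rz_re^{-xz_r}\to1/x.$$

If the Laplace transforms of measures on $[0,\infty)$ converge for all $x>0$ to the finite transform of a measure, then the measures converge vaguely to it [20, XIII.1, Theorem 2a]. So the measure placing mass $\ell_rz_r$ at each $z_r$ converges to Lebesgue measure. Since $\ell_r\le w_r$, we obtain, uniformly on $G$,

$$e^{-y}\operatorname{rank}(e^{-y})\ge\sum_{z_r\ge1}\frac{\ell_r}{z_r}\ge\int_1^\infty\frac{dz}{z^2}-o(1)=1-o(1).$$

On the other hand,

$$\int_{y_0}^{Y-D}e^{-y}\operatorname{rank}(e^{-y})\,dy\le\sum_{w_r\ge e^{D-Y}}\min(w_r,e^{-y_0})\le(1+o(1))\,\bar\Lambda(e^Y)\le(1+o(1))\Delta.$$

The middle inequality uses $\min(w_r,e^{-y_0})\le(1+o(1))\ell_r$ and $1-e^{-w_re^Y}\ge1-e^{-e^D}$ for the terms in the sum.

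The integrand is at least $1-o(1)$ on $G$, and $G$ has measure at least $(1-o(1))\Delta$. It can therefore exceed $1+\varepsilon$ only on a subset of $G$ of measure $o(\Delta)$. ∎
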